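\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\abs}[1]{|#1|}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sign}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Note On the Convexity of Signed Square Root Regression Under L2 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a result of Gokcesu and Gokcesu, which states that least squares regression with a signed square root transform is convex when the targets are bounded. We prove it with a single algebraic identity, which writes the loss as an affine function plus two convex terms. The proof needs no differentiation and no matching of slopes at the origin. It covers the full range of parameters and also shows that the bound on the targets is necessary.
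\end{abstract}

\section{Introduction}

A common way to build a nonlinear regression model is to pass a linear score through a fixed transform and to fit the weights by least squares \cite{bates}. The added flexibility usually comes at the cost of convexity. With the logistic transform, for example, the number of local minima can be exponential in the dimension \cite{auer}.

One remedy is to replace the square loss with a loss that is matched to the transform \cite{auer,helmbold}. Another is to keep the loss and to choose the transform accordingly. For the estimation of binary class probabilities, Reid and Williamson characterize by differential inequalities the pairs of proper losses and links that give convex objectives \cite{reid}.

For real targets in a bounded interval, Gokcesu and Gokcesu showed that a signed square root keeps the square loss convex on the whole real line \cite[Lemma~1]{gokcesu}. Up to scaling, their transform is the modulus transformation of John and Draper with exponent $1/2$ \cite{john}. Their proof, which is the only earlier one that we know of, is a short calculus argument. It differentiates the two branches of the transform, computes the two branches of the derivative of the loss, checks that each of the latter is monotone, and verifies that the branches join at the origin.

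We show that all of these steps can be replaced by expanding one square. The expansion holds on the whole line, so there are no pieces to join, and the hypothesis on the target says exactly that two of its coefficients are nonnegative. The tools are standard. We split a function into its positive and negative parts, and rewrite the objective until its convexity follows from composition rules, as is customary in disciplined convex programming \cite{boyd,grant}. The model and the result belong to \cite{gokcesu}; our contribution is the identity \eqref{eq:identity} and the proof that it gives. We first recall the setting, and then state and prove the result.

\section{Preliminaries}

Given features $\bs{x}_1,\dots,\bs{x}_N\in\mathbb{R}^d$, real targets $y_1,\dots,y_N$ and a transform $g:\mathbb{R}\to\mathbb{R}$, the weights $\bs{w}\in\mathbb{R}^d$ are chosen to minimize
\begin{align}
L(\bs{w})=\sum_{n=1}^N\big(g(\bs{w}^T\bs{x}_n)-y_n\big)^2.
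\end{align}
Sums and linear substitutions preserve convexity. Hence, $L$ is convex as soon as each function $z\mapsto(g(z)-y_n)^2$ is convex on $\mathbb{R}$. We study the following transform.

\begin{definition}
For $\alpha>0$ and $Y\geq0$, the signed square root transform is\footnote{The statement of \cite[Lemma~1]{gokcesu} prints $z$ in place of $\abs{z}$ under the root. The first display of its proof shows that \eqref{eq:g} is meant.}
\begin{align}
g_{\alpha,Y}(z)=\sign(z)\,Y\big(\sqrt{1+\alpha\abs{z}}-1\big).\label{eq:g}
\end{align}
\end{definition}

Besides the concavity of the square root, we use one textbook rule \cite[Section~3.2.4]{boyd}.

\begin{proposition}\label{prop:comp}
If $f$ is convex and nondecreasing on an interval $I$, and $m:\mathbb{R}\to I$ is convex, then $f\circ m$ is convex.
\begin{proof}
For $\lambda,\mu\geq0$ with $\lambda+\mu=1$, we have
\begin{align*}
f(m(\lambda z_1+\mu z_2))&\leq f(\lambda m(z_1)+\mu m(z_2))\\
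&\leq\lambda f(m(z_1))+\mu f(m(z_2)).\qedhere
\end{align*}
\end{proof}
\end{proposition}

\section{Convex Decomposition of the Square Loss}

Our aim is to write the loss of $g_{\alpha,Y}$ as a sum of convex terms. The next remark, which the proof does not use, explains why no other transform needs to be treated.

\begin{remark}
The derivation that leads to \cite[Remark~2]{gokcesu} considers a seemingly larger class. There, $g$ is odd and continuously differentiable with $g'>0$, and for $z>0$ it has the form $g=ah-Y$, where $a$ and $Y\geq0$ are constants and $hh'$ is constant. Thus $(g+Y)^2$ has a constant derivative $c>0$ for $z>0$. Letting $z\to0$ gives $c=2Yg'(0)$, so $Y>0$. It follows that $g(z)=\sqrt{Y^2+cz}-Y$ for $z\geq0$, i.e., $g=g_{\alpha,Y}$ with $\alpha=c/Y^2$.
\end{remark}

The main result of \cite{gokcesu} is the following.

\begin{lemma}\label{lem:main}
If $\alpha>0$ and $-Y\leq y\leq Y$, then $(g_{\alpha,Y}(z)-y)^2$ is a convex function of $z\in\mathbb{R}$.
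\begin{proof}
Let
\begin{align*}
p&=\sqrt{\max\{1,1+\alpha z\}}-1,\\
q&=\sqrt{\max\{1,1-\alpha z\}}-1,
\end{align*}
so that $g_{\alpha,Y}(z)=Y(p-q)$, $pq=0$ and $(1+p)^2-(1+q)^2=\alpha z$. Expanding the square and substituting $2(p-q)=\alpha z-p^2+q^2$ gives
\begin{align}
&(g_{\alpha,Y}(z)-y)^2\nonumber\\
&\quad=Y^2(p^2+q^2)-Yy(\alpha z-p^2+q^2)+y^2\nonumber\\
&\quad=Y(Y+y)\,p^2+Y(Y-y)\,q^2-\alpha Yyz+y^2.\label{eq:identity}
\end{align}
Both $p^2$ and $q^2$ are convex in $z$ by Proposition~\ref{prop:comp}, because $\max\{1,1\pm\alpha z\}$ is convex and $(\sqrt{t}-1)^2=t-2\sqrt{t}+1$ is nondecreasing and convex for $t\geq1$. Their coefficients $Y(Y\pm y)$ are nonnegative and the rest of \eqref{eq:identity} is affine, so the loss is convex.
\end{proof}
\end{lemma}

Consequently, with $g=g_{\alpha,Y}$, the objective $L(\bs{w})$ is convex whenever $Y\geq\max_n\abs{y_n}$.

\begin{remark}
The identity \eqref{eq:identity} holds for every real $y$, so it also gives the converse when $Y>0$. If $y>Y$, then on $z\leq0$ the term $p^2$ vanishes, while $q^2$ is strictly convex and has a negative coefficient. The loss is therefore strictly concave there. The case $y<-Y$ is symmetric. Hence, the loss is convex if and only if $\abs{y}\leq Y$.
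\end{remark}

\begin{thebibliography}{9}

\bibitem{bates}
D.~M. Bates and D.~G. Watts, \emph{Nonlinear Regression Analysis and Its Applications}. New York: Wiley, 1988.

\bibitem{auer}
P.~Auer, M.~Herbster, and M.~K. Warmuth, ``Exponentially many local minima for single neurons,'' in \emph{Advances in Neural Information Processing Systems}, vol.~8, 1995.

\bibitem{helmbold}
D.~P. Helmbold, J.~Kivinen, and M.~K. Warmuth, ``Relative loss bounds for single neurons,'' \emph{IEEE Transactions on Neural Networks}, vol.~10, no.~6, pp. 1291--1304, 1999.

\bibitem{reid}
M.~D. Reid and R.~C. Williamson, ``Composite binary losses,'' \emph{Journal of Machine Learning Research}, vol.~11, pp. 2387--2422, 2010, arXiv:0912.3301.

\bibitem{gokcesu}
K.~Gokcesu and H.~Gokcesu, ``A note on nonlinear regression under L2 loss,'' arXiv:2303.17745, 2023.

\bibitem{john}
J.~A. John and N.~R. Draper, ``An alternative family of transformations,'' \emph{Journal of the Royal Statistical Society, Series C}, vol.~29, no.~2, pp. 190--197, 1980.

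\bibitem{boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{grant}
M.~Grant, S.~Boyd, and Y.~Ye, ``Disciplined convex programming,'' in \emph{Global Optimization: From Theory to Implementation}. Springer, 2006, pp. 155--210.

\end{thebibliography}

\end{document}
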